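# Optimal Finite Approximation of the Distribution of the Generalized Shiryaev–Roberts Stopping Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Generalized Shiryaev–Roberts (GSR) procedure for detecting a known drift $\mu$ in Brownian motion. Polunchenko (2016) expanded the pre- and post-change survival functions of its stopping time in infinite series of exponentials. We determine how many terms *any* exponential formula needs to achieve absolute error $e^{-L}$ as $L\to\infty$, with the drift, the threshold $A$ and the headstart $r\in[0,A)$ fixed. (a) For times $t\ge t_0>0$, the number is asymptotically $\sqrt L\log L/(\pi|\mu|\sqrt{2t_0})$, and truncating the series attains it. (b) For all $t\ge0$, truncation is far from optimal. The least number is asymptotically $(2/\pi^2)L\log\log L$ if $r>0$, and of order $L$ if $r=0$. The lower bounds allow arbitrary complex exponents and coefficients, and the upper bounds in (b) are attained by finite Markov chains. By contrast, a birth–death chain started at a fixed state needs at least order $L^2$ states for this accuracy on $t\ge0$.

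**Keywords:** First passage times; Generalized Shiryaev–Roberts procedure; Hankel operators; Phase-type distributions; Quickest change-point detection.

## 1. INTRODUCTION

Change-point detection procedures are designed and compared through the distributions of their stopping times. These distributions are seldom elementary. In practice they are replaced by something finite, such as the first terms of a spectral series or the absorption time of a Markov chain. This work asks how large the finite object has to be.

The observed process obeys $dX_t=\mu\mathbf 1_{\{t>\nu\}}dt+dB_t$, where $B$ is standard Brownian motion, $\mu\ne0$ is known, and $\nu$ is the change-point. The GSR procedure (Moustakides et al., 2011) stops at $\mathcal S=\inf\{t\ge0:R_t\ge A\}$, where
$$dR_t=dt+\mu R_t\,dX_t,\qquad R_0=r\in[0,A).$$
Put $\theta=0$ in the pre-change regime ($\nu=\infty$) and $\theta=1$ in the post-change regime ($\nu=0$). In either regime, let $G(t)=\mathbb P(\mathcal S>t)$. Polunchenko (2016) showed that
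$$G(t)=\sum_{n\ge1}a_ne^{-\lambda_nt},\qquad t>0,\tag{1.1}$$
with $a_n$ and $\lambda_n$ given through Whittaker functions. He evaluated the series using 500 terms, and excluded $t=0$ because of convergence difficulties.

To see how far (1.1) can be improved, call
$$Q(t)=\sum_jP_j(t)e^{-\beta_jt}$$
an *$N$-term formula* if the $\beta_j$ are complex numbers and the $P_j$ are complex polynomials with $\sum_j(1+\deg P_j)\le N$. We study three quantities.

- $N(\varepsilon,t_0)$ is the least $N$ for which some $N$-term formula satisfies $\sup_{t\ge t_0}|G(t)-Q(t)|\le\varepsilon$.
- $N_{\rm MC}(\varepsilon)$ is the least number of transient states of a continuous-time Markov chain, started at a fixed state, whose absorption time has a survival function within $\varepsilon$ of $G$ on $[0,\infty)$.
- $N_{\rm BD}(\varepsilon)$ is the same number for birth–death chains. These have transient states $1,\dots,N$, absorbing state $N+1$, nearest-neighbor jumps and positive upward rates.

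The survival function of a chain with $N$ transient states is an $N$-term formula. Hence $N(\varepsilon,0)\le N_{\rm MC}(\varepsilon)\le N_{\rm BD}(\varepsilon)$.

Write $L=\log(1/\varepsilon)$. For fixed $\mu,A,r,\theta$ and $t_0$, we prove the following as $L\to\infty$.

| Quantity | $r=0$ | $0<r<A$ |
|---|---|---|
| $N(\varepsilon,t_0)$, $t_0>0$ | $\sim\dfrac{\sqrt L\log L}{\pi\lvert\mu\rvert\sqrt{2t_0}}$ | $\sim\dfrac{\sqrt L\log L}{\pi\lvert\mu\rvert\sqrt{2t_0}}$ |
| $N(\varepsilon,0)$ and $N_{\rm MC}(\varepsilon)$ | $\asymp L$ | $\sim\dfrac2{\pi^2}L\log\log L$ |
| $N_{\rm BD}(\varepsilon)$ | $\ge cL^2$ | $\ge cL^2$ |

Thus the classical Shiryaev–Roberts stopping time ($r=0$) can be approximated with geometrically decreasing error. Any positive headstart rules this out, and the best uniform $N$-term error becomes
$$\exp\Big\{-\Big(\frac{\pi^2}2+o(1)\Big)\frac N{\log\log N}\Big\}.$$
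The leading constant does not depend on the drift, the threshold, the headstart or the regime.

Markov chain approximation of run lengths goes back to Brook and Evans (1972). For the discrete-time GSR procedure, Polunchenko et al. (2014) gave a quadratically convergent scheme. On the analytic side, Opmeer (2015) proved root-exponential upper bounds for the Hankel singular values of systems governed by analytic semigroups. Contour quadrature (López-Fernández et al., 2006) gives $O(L\log K)$ complex terms on a time window whose endpoints have large ratio $K$. Clark (2026) used Gauss quadrature to approximate Bessel exit times by convolutions of gamma laws, whose total shape grows quadratically with the number of nodes.

The closest sharp results we know are those of Darrow (2026). He determined the optimal number of exponentials for Laplace transforms of positive measures with power-law densities, and his constants also come from $\int_0^\infty\log\coth(u/2)\,du=\pi^2/4$. These results do not cover (1.1), whose spectrum is discrete and whose coefficients change sign. We know of no earlier lower bound for the GSR law, and of no earlier Markov chain approximation of it with geometric or nearly geometric accuracy.

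Several of our tools are classical: the factorization of diffusion hitting times (Kent, 1982; Yamazato, 1990), the use of Hankel rank to bound approximation errors (see Glover, 1984), Zolotarev's rational functions, and the saddle-point method.

Section 2 collects the spectral facts. Section 3 derives the lower bounds and the matching construction. Section 4 treats the truncated series near time zero and birth–death chains, and Section 5 concludes.

## 2. PRELIMINARIES

Below, $c$ and $C$ are positive constants that depend only on the fixed parameters and may change from line to line.

Multiplying both time and the statistic by $\mu^2/2$ reduces the problem to $\mu^2=2$. This preserves all three classes of approximants and replaces $t_0$ by $\mu^2t_0/2$. We assume $\mu^2=2$ in all proofs. The generator of $R$ is then
$$\mathcal D=x^2\partial_x^2+(1+2\theta x)\partial_x .$$

We use the following known facts (Linetsky, 2004; Polunchenko, 2016, Section 3). The function
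$$\psi(x,s)=x^{1-\theta}e^{1/(2x)}W_{1-\theta,b}(1/x),\qquad b^2=s+\tfrac14,$$
solves $\mathcal D\psi=s\psi$, with $\psi(0+,s)=1$ and $\psi(x,0)=1$. The zeros of $\psi(A,\cdot)$ are simple and equal $-\lambda_n$, where $0<\lambda_1<\lambda_2<\cdots$. Moreover,
$$F(s):=\mathbb Ee^{-s\mathcal S}=\frac{\psi(r,s)}{\psi(A,s)},\qquad a_n=\frac{\psi(r,-\lambda_n)}{\lambda_n\,\partial_s\psi(A,-\lambda_n)}.\tag{2.1}$$
The function $W_{1-\theta,b}(1/A)$ is even and entire of order one in $b$ (Lagarias, 2009, Theorem 4.1). Hence $\psi(A,\cdot)$ is entire of order $1/2$.

Let $\mathcal N(\lambda)=\#\{n:\lambda_n\le\lambda\}$, and let $d=\log(A/r)$ when $r>0$. The asymptotics of $\mathcal N$ in the next lemma are due to Lagarias (2009). We also need the gaps and the coefficients.

**Lemma 2.1.** *For large $n$, write $\lambda_n=k_n^2+1/4$ with $k_n>0$. Then*
$$k_n\sim\frac{\pi n}{\log n},\qquad k_{n+1}-k_n\sim\frac\pi{\log n},\qquad \mathcal N(\lambda)\sim\frac{\sqrt\lambda\log\lambda}{2\pi}.$$
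*If $r=0$, then $|a_n|=\exp\{\pi k_n/2+O(\log n)\}$. If $r>0$, then $|a_n|\asymp n^{-1}|\sin(k_nd+O(1/k_n))|$.*

*Proof.* For real $k$, the connection formula for Whittaker functions gives
$$W_{1-\theta,ik}(u)=2\operatorname{Re}\{\gamma(k)M_{1-\theta,-ik}(u)\},\qquad\gamma(k)=\frac{\Gamma(2ik)}{\Gamma(\theta-\frac12+ik)}.$$
Here $M_{1-\theta,b}(u)=u^{1/2+b}\sum_{j\ge0}m_ju^j$, with $m_{-1}=0$, $m_0=1$ and
$$j(j+2b)m_j=m_{j-2}/4-(1-\theta)m_{j-1}.$$
For fixed $u$, the sum is therefore $1+O(1/|\operatorname{Im}b|)$. By Cauchy's estimate, its $b$-derivative is $O(1/|\operatorname{Im}b|)$.

Consequently, for fixed $x>0$ and $k\to\infty$,
$$\psi(x,-k^2-\tfrac14)=2x^{1/2-\theta}e^{1/(2x)}|\gamma(k)|\,(1+O(1/k))\cos\phi_x(k),$$
where $\phi_x(k)=\arg\gamma(k)+k\log x+O(1/k)$. Stirling's formula gives
$$|\gamma(k)|=e^{-\pi k/2+O(\log k)},\qquad\phi_x'(k)=\log k+O(1).$$
The $k_n$ are the successive zeros of $\cos\phi_A$, which proves the first three assertions. The estimates of $a_n$ follow from (2.1), using $\partial_s=-(2k)^{-1}\partial_k$, $\phi_r=\phi_A-kd+O(1/k)$ and $k_n\log k_n\sim\pi n$. ∎

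The next lemma is the Kent–Yamazato factorization, together with the information we need about its weights.

**Lemma 2.2.** *We have $F=g/D$, where $D(s)=\prod_{j\ge1}(1+s/\kappa_j)$ and $0<\kappa_1<\kappa_2<\cdots$.*

*If $r=0$, then $g=1$ and $\kappa_j=\lambda_j$.*

*If $r>0$, then $\kappa_j\sim(\pi j/d)^2$ and*
$$g(s)=\sum_n\rho_n\frac{\lambda_n}{\lambda_n+s},\qquad\rho_n=a_nD(-\lambda_n)\ge0,\qquad\sum_n\rho_n=1.$$
*In this case also $|D(-k^2-\frac14)|\asymp k^{-1}|\sin(kd)+O(1/k)|$ as $k\to\infty$.*

*Proof.* For $r=0$, this is Hadamard's factorization of $\psi(A,\cdot)$.

For $r>0$, let $\chi$ solve $\mathcal D\chi=s\chi$ with $\chi(A,s)=0$ and $\partial_x\chi(A,s)=-1$. Put $D(s)=\chi(r,s)/\chi(r,0)$. In the variable $\log x$, the Liouville transformation gives a Schrödinger equation with bounded potential on an interval of length $d$. The product formula and the asymptotics of $\kappa_j$ and $D$ are the standard ones for this regular Dirichlet problem.

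The Wronskian of $\psi$ and $\chi$, taken in the natural scale, is a constant multiple of $\psi(A,s)$. So the Green function at $(r,r)$ of the diffusion killed at $A$ is a positive constant times $F(s)D(s)$. It also equals $\sum_nv_n(r)^2/(\lambda_n+s)$, where the $v_n$ are the normalized eigenfunctions. Since $F(0)D(0)=1$, the function $g=FD$ has the stated form. Comparing residues at $-\lambda_n$ gives $\rho_n=a_nD(-\lambda_n)$. ∎

In probabilistic terms, $\mathcal S$ has the law of an independent sum $Y+Z$. Here $Z=\sum_jE_j/\kappa_j$ with independent standard exponentials $E_j$. The variable $Y$ is a mixture of exponentials if $r>0$, and is zero if $r=0$.

In both cases $\kappa_j$ is regularly varying with index $2$, and $\kappa_j/j^2$ is comparable to a nonincreasing sequence. With Karamata's theorem, this gives
$$\sum_{j>n}\frac{\kappa_n}{\kappa_j}\sim n,\qquad\sum_{j>n}\frac{\kappa_n^2}{\kappa_j^2}\sim\frac n3,\qquad\frac{\kappa_n}{\kappa_j}\le C\frac{n^2}{j^2}\quad(j\le n).\tag{2.2}$$

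Fix a large $n_0$. An index $n\ge n_0$ is *good* if $r=0$, or if $r>0$ and $|\sin(k_nd)|\ge k_n^{-1/2}$. When $r>0$, the excluded values of $k$ form intervals of length $O(j^{-1/2})$ around the points $\pi j/d$. By Lemma 2.1, each such interval eventually contains at most one $k_n$. Hence:

- of any two consecutive indices beyond $n_0$, at least one is good;
- only $O(\sqrt\lambda)=o(\mathcal N(\lambda))$ indices with $\lambda_n\le\lambda$ fail to be good;
- if $r>0$ and $n$ is good, then $\rho_n\ge c/(nk_n^2)$.

## 3. THE MAIN RESULT

### 3.1. Lower bounds

The difficulty is cancellation in (1.1). We remove it with a bounded analytic multiplier that makes every coefficient nonnegative. Put
$$z_n=\lambda_n+1,\qquad\tau(z,z')=\frac{|z-z'|}{z+z'}=\tanh\Big(\frac12\Big|\log\frac z{z'}\Big|\Big)\quad(z,z'>0).$$

**Lemma 3.1.** *For all $n$,*
$$\prod_{j\ne n}\tau(z_n,z_j)\ge e^{-Cn}.\tag{3.1}$$
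*There is an analytic function $\varphi$ on $\operatorname{Re}z>0$, with $|\varphi|\le1$, such that $a_n\varphi(z_n)\ge0$ for every $n$. For good $n$,*
$$a_n\varphi(z_n)\ge e^{-Ck_n}\ \text{ if }r>0,\qquad a_n\varphi(z_n)\ge e^{-Cn}\ \text{ if }r=0.$$

*Proof.* Lemma 2.1 gives $\log(z_{n+1}/z_n)\sim2/n$. Therefore $|\log(z_j/z_n)|\ge\frac32|\log(j/n)|$ when $j$ and $n$ are large.

The function $f(u)=\log\coth(\frac34|\log u|)$ is integrable on $(0,\infty)$, increasing on $(0,1)$ and decreasing on $(1,\infty)$. So $\sum_{j\ne n}f(j/n)\le n\int_0^\infty f$. The finitely many small indices affect only the constant, and (3.1) follows.

For $r>0$, take the Blaschke product
$$\varphi(z)=\frac{D(1-z)}{D(1+z)}=\prod_j\frac{\kappa_j+1-z}{\kappa_j+1+z}.$$
Then $a_n\varphi(z_n)=\rho_n/D(\lambda_n+2)$. The claim follows from the lower bound on $\rho_n$ and from $\log D(\lambda)=O(\sqrt\lambda)$.

For $r=0$, take $\varphi(z)=\prod_j(y_j-z)/(y_j+z)$ with $y_j=\sqrt{z_jz_{j+1}}$. Both $\varphi(z_n)$ and $a_n=\prod_{j\ne n}(1-\lambda_n/\lambda_j)^{-1}$ have sign $(-1)^{n-1}$.

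To bound $|\varphi(z_n)|$, compare $y_j$ with $z_j$ for $j>n$, and with $z_{j+1}$ for $j<n-1$. The two remaining factors are each at least $c/n$. Thus (3.1) gives $|\varphi(z_n)|\ge cn^{-2}e^{-Cn}$. Finally, $|a_n|\to\infty$ by Lemma 2.1. ∎

**Lemma 3.2.** *Let $t_0\ge0$, and let $Q$ be an $N$-term formula with $\sup_{t\ge t_0}|G-Q|\le\varepsilon$. For every finite index set $J$ with $|J|>N$,*
$$\varepsilon\ge\frac{\Delta_J^2}{|J|}\min_{n\in J}\frac{a_n\varphi(z_n)e^{-\lambda_nt_0}}{2z_n},\qquad\text{where }\ \Delta_J=\min_{n\in J}\prod_{j\in J\setminus\{n\}}\tau(z_n,z_j).\tag{3.2}$$

*Proof.* It suffices to treat $t_0>0$, since we may then let $t_0\downarrow0$.

On $L^2(0,\infty)$, let $H_G$ be the integral operator with kernel $e^{-u-v}G(t_0+u+v)$, and define $H_Q$ likewise. Then $\|H_G-H_Q\|\le\varepsilon$. The translates of $Q$ span a space of dimension at most $N$, so $H_Q$ has rank at most $N$.

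Let $e_n(u)=\sqrt{2z_n}\,e^{-z_nu}$. By (1.1),
$$H_G=\sum_n\frac{a_ne^{-\lambda_nt_0}}{2z_n}\langle\,\cdot\,,e_n\rangle e_n,$$
with convergence in norm. Let $T$ be the operator that multiplies Laplace transforms by $\varphi$. By the Paley–Wiener theorem, $T$ is a contraction on $L^2(0,\infty)$. It satisfies $\langle Tf,e_n\rangle=\varphi(z_n)\langle f,e_n\rangle$.

Since $|J|>N$, there is a unit vector $f\in\operatorname{span}\{e_n:n\in J\}$ with $H_QTf=0$. For this vector,
$$\varepsilon\ge\langle H_GTf,f\rangle=\sum_n\frac{a_n\varphi(z_n)e^{-\lambda_nt_0}}{2z_n}|\langle f,e_n\rangle|^2.$$
All terms are nonnegative, so we may discard those outside $J$.

The sum $\sum_{n\in J}|\langle f,e_n\rangle|^2$ is at least the smallest eigenvalue of the Gram matrix
$$\mathsf C=\big[2\sqrt{z_nz_j}/(z_n+z_j)\big]_{n,j\in J}.$$
Cauchy's determinant formula gives $(\mathsf C^{-1})_{nn}=\prod_{j\in J\setminus\{n\}}\tau(z_n,z_j)^{-2}$. That eigenvalue is therefore at least $1/\operatorname{tr}\mathsf C^{-1}\ge\Delta_J^2/|J|$. ∎

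Whenever the right side of (3.2) exceeds $e^{-L}$, the lemma gives $N(e^{-L},t_0)\ge|J|$. We make three choices of $J$. In each, $\eta>0$ is small and fixed, and $L\to\infty$.

*Case $t_0>0$.* Let $J$ consist of the good indices with $\lambda_n\le(1-\eta)L/t_0$. These indices are $O(\sqrt L\log L)=o(L)$. By Lemma 3.1, the right side of (3.2) is at least $e^{-(1-\eta)L-o(L)}$. Counting $J$ and then letting $\eta\downarrow0$ gives
$$N(e^{-L},t_0)\ge(1-o(1))\frac{\sqrt{L/t_0}\,\log L}{2\pi}.\tag{3.3}$$

*Case $t_0=0$, $r=0$.* Let $J$ consist of the good indices $n\le\eta L$. The right side of (3.2) is at least $e^{-C\eta L}$. Taking $\eta<1/C$ gives
$$N(e^{-L},0)\ge cL.\tag{3.4}$$

*Case $t_0=0$, $r>0$.* Put $h=\pi^2/((1-\eta)L)$, and consider the good indices with
$$\frac{L\log\log L}{\log L}\le k_n\le\frac L{\log\log L}.$$
They satisfy $n\ge cL\log\log L$. Successive values of $\log z_n$ among them therefore differ by $O(1/n)=o(h)$. These values span an interval of length $(2+o(1))\log\log L$.

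Select $J$ greedily, so that successive values of $\log z_n$ differ by between $h$ and $(1+o(1))h$. Then
$$|J|\sim(1-\eta)\frac2{\pi^2}L\log\log L$$
and
$$-\log\Delta_J^2\le4\sum_{m\ge1}\log\coth\frac{mh}2\le\frac4h\int_0^\infty\log\coth\frac u2\,du=\frac{\pi^2}h=(1-\eta)L.$$
Since $k_n=o(L)$ on $J$, the other factors in (3.2) are at least $e^{-o(L)}$. Letting $\eta\downarrow0$ gives
$$N(e^{-L},0)\ge(1-o(1))\frac2{\pi^2}L\log\log L.\tag{3.5}$$

### 3.2. Construction of the Markov chain

We approximate $Z$ and $Y$ separately. Let $d_K$ be the uniform distance between distribution functions. For continuous laws with Laplace transforms $F_1$ and $F_2$, Fourier inversion gives
$$d_K\le\frac1{2\pi}\int_{\mathbb R}\frac{|F_1(i\omega)-F_2(i\omega)|}{|\omega|}\,d\omega.\tag{3.6}$$
Adding the same independent variable to two random variables does not increase their $d_K$ distance.

**Lemma 3.3.** *For all large $n$, there is a chain with at most $8n$ transient states, started at a fixed state, whose absorption time $Z'$ satisfies $d_K(Z,Z')\le e^{-cn}$.*

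*Proof.* Keep the first $n$ summands of $Z$. After multiplication by $\kappa_n$, the remainder has Laplace transform
$$\Phi(s)=\prod_{j>n}(1+\alpha_js)^{-1},\qquad\alpha_j=\kappa_n/\kappa_j\le1.$$
We replace this remainder by the sum of a random number of exponentials of rate $6$. Such a sum has transform $\sum_\ell p_\ell e^{-\ell w}$, where $s=6(e^w-1)$. The task is to find nonnegative $p_\ell$ for which this sum approximates $\Psi(w):=\Phi(6(e^w-1))$.

*Step 1: local estimates.* Put
$$\ell_0=6\sum_{j>n}\alpha_j\sim6n,\qquad u(w)=n^{-1}\{\log\Psi(w)+\ell_0w\}.$$
On $|w|\le1/10$ we have $|6(e^w-1)|<2/3$. By (2.2), $u$ is analytic there and bounded uniformly in $n$. Also $u(0)=u'(0)=0$, and
$$u''(0)=\frac1n\Big(36\sum_{j>n}\alpha_j^2-6\sum_{j>n}\alpha_j\Big)\to6.$$
We can thus fix $\delta\in(0,1/20)$ such that, for all large $n$, $|u''(x+iy)-6|\le1$ whenever $|x|,|y|\le\delta$. On this square,
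$$\operatorname{Re}u(x+iy)\le\tfrac72x^2-\tfrac52y^2,\qquad u(x)\ge\tfrac52x^2.\tag{3.7}$$

Let $\ell_1=\lceil\ell_0-\delta n\rceil$ and $\ell_2=\lfloor\ell_0+\delta n\rfloor$, so that $5n\le\ell_1\le\ell_2\le7n$. For $\ell_1\le\ell\le\ell_2$, define the real number
$$p_\ell=\frac1{2\pi i}\int_{-i\delta}^{i\delta}\Psi(v)e^{\ell v}\,dv=\frac1{2\pi i}\int_{-i\delta}^{i\delta}e^{n\{u(v)+\xi v\}}\,dv,\qquad\xi=\frac{\ell-\ell_0}n.$$
Let $\mathcal R$ be the rectangle $|x|\le\delta/5$, $|y|\le\delta$. On its horizontal sides, (3.7) gives
$$\operatorname{Re}\{u(v)+\xi v\}\le-2\delta^2\qquad\text{whenever }|\xi|\le\delta+1/n.\tag{3.8}$$

*Step 2: positivity.* Since $u''\ge5$ on the real axis, the equation $u'(x)=-\xi$ has a real solution $x_\xi$ with $|x_\xi|\le\delta/5$. By (3.7), the value $V=u(x_\xi)+\xi x_\xi$ is at least $-\delta^2/10$.

Move the path of integration to the vertical segment through $x_\xi$. On that segment,
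$$u(v)+\xi v-V=-\tfrac12u''(x_\xi)y^2+O(|y|^3),$$
and the real part of the left side is at most $-5y^2/2$. Laplace's method and (3.8) give, uniformly in $\ell$,
$$p_\ell=\frac{(1+o(1))e^{nV}}{\sqrt{2\pi n\,u''(x_\xi)}}+O(e^{-2\delta^2n})>0.$$

*Step 3: accuracy.* Let $\mathcal C_-$ and $\mathcal C_+$ be the left and right halves of $\partial\mathcal R$, both directed from $-i\delta$ to $i\delta$. Suppose $|w|\le\delta/10$ and $\operatorname{Re}w\ge0$. Sum the geometric series under the integral sign and move the path to $\mathcal C_-$. Then move the term containing $\ell_1$ to $\mathcal C_+$, crossing the pole at $v=w$. The result is
$$\sum_\ell p_\ell e^{-\ell w}-\Psi(w)=\frac1{2\pi i}\int_{\mathcal C_-}\frac{\Psi(v)e^{(\ell_2+1)(v-w)}}{e^{v-w}-1}dv-\frac1{2\pi i}\int_{\mathcal C_+}\frac{\Psi(v)e^{\ell_1(v-w)}}{e^{v-w}-1}dv.$$
The denominators are bounded away from zero. The horizontal pieces are controlled by (3.8). On the vertical pieces, (3.7) bounds the numerators by $C\exp\{n\delta^2(\frac7{50}-\frac15)\}$. So the difference is $O(e^{-cn})$.

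Taking $w=0$ shows that $\sum_\ell p_\ell=1+O(e^{-cn})$. We may therefore normalize the $p_\ell$ to sum to one without changing the estimate.

*Step 4: inversion.* Take $w=\log(1+i\omega/6)$. For $|\omega|\le\delta/2$, the two transforms differ by at most $C\min\{n|\omega|,e^{-cn}\}$. The first bound holds because both means are $O(n)$.

For all $\omega$, each transform has modulus at most $(1+\omega^2/36)^{-n/2}$. Indeed, $\ell_1\ge n$, and $\alpha_j\ge1/6$ for $n<j\le2n$. Now (3.6) bounds the distance by $Cne^{-cn}$.

The chain passes through $n$ states with rates $\kappa_1,\dots,\kappa_n$. It then enters a line of $\ell_2$ states, each with rate $6\kappa_n$. With probability $p_\ell$, it enters at $\ell$ steps from absorption. ∎

For $Y$ we use Zolotarev's bound (Beckermann and Townsend, 2017, Corollary 3.2 and Theorem 3.3). For $0<a<b$ and $k\ge1$, there is a real rational function $\mathcal B$ of degree at most $k$ such that $|\mathcal B|=1$ on the imaginary axis and
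$$\max_{[a,b]}|\mathcal B|\le2\exp\Big\{-\frac{\pi^2k}{2\log(4b/a)}\Big\}.\tag{3.9}$$

**Lemma 3.4.** *Let $r>0$, let $L$ be large, and let $\lambda_1\le\Lambda\le L^2$. There is a mixture $Y'$ of at most*
$$\mathcal N(\Lambda)+\pi^{-2}L\log(L^2/\Lambda)+CL$$
*exponential laws, independent of $Z$, such that $d_K(Y+Z,Y'+Z)\le Ce^{-L}$.*

*Proof.* Each factor of $D(i\omega)$ with $\kappa_j\le|\omega|$ has modulus at least $\sqrt2$. Hence $|D(i\omega)|\ge ce^{c\sqrt{|\omega|}}$. Choose a constant $K\ge1$ such that
$$\int_{|\omega|>KL^2}\frac{d\omega}{|D(i\omega)|}\le e^{-L},$$
and put $\Lambda_+=eKL^2$.

Split the mixing measure $\sum_n\rho_n\delta_{\lambda_n}$ at $\Lambda$ and $\Lambda_+$. Keep the part on $(0,\Lambda]$. We replace each of the other two parts by a positive quadrature rule of the same mass. If a part already has no more atoms than the rule, we keep it instead. Below, $s=i\omega$ with $|\omega|\le KL^2$.

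*The middle part.* Let $m=\lceil\pi^{-2}L\log(4\Lambda_+/\Lambda)\rceil+1$. Take $\mathcal B=p/q$ from (3.9), with $k=2m-1$ and $[a,b]=[\Lambda,\Lambda_+]$. Then $|\mathcal B|\le2e^{-L}$ on this interval, and we may assume $q>0$ there.

Apply $m$-point Gauss quadrature to the measure divided by $q$, and multiply the weights by $q$. This gives a positive rule that is exact for every $P/q$ with $\deg P\le2m-1$. In particular, it is exact for constants and for
$$\lambda\mapsto\frac s{\lambda+s}\Big(1-\frac{\mathcal B(\lambda)}{\mathcal B(-s)}\Big).$$
Since $|\mathcal B(-s)|=1$, its error on $\lambda/(\lambda+s)=1-s/(\lambda+s)$ is at most $4|\omega|e^{-L}/\lambda_1$.

*The upper part.* Use Gauss quadrature with $m'=\lceil L\rceil$ nodes in the variable $x=1/\lambda\in(0,1/\Lambda_+)$. The function $(1+sx)^{-1}$ differs from a polynomial of degree $2m'-1$ by $(sx)^{2m'}/(1+sx)$. The error is therefore at most
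$$2(|\omega|/\Lambda_+)^{2m'}\le2|\omega|e^{-L}.$$

The transforms of $Y$ and $Y'$ thus differ by at most $C|\omega|e^{-L}$ for $|\omega|\le KL^2$, and by at most $2$ elsewhere. Divide by $|D(i\omega)|$ and apply (3.6). ∎

### 3.3. The optimal number of terms

We now combine the two sides and restore the original time scale.

**Theorem 3.5.** *Fix $\mu\ne0$, $A>0$, $r\in[0,A)$ and $\theta\in\{0,1\}$, and let $L=\log(1/\varepsilon)\to\infty$.*

*(a) For each fixed $t_0>0$,*
$$N(\varepsilon,t_0)\sim\frac{\sqrt L\log L}{\pi|\mu|\sqrt{2t_0}},$$
*and a truncation of (1.1) attains this asymptotic number of terms.*

*(b) If $r=0$, then $cL\le N(\varepsilon,0)\le N_{\rm MC}(\varepsilon)\le CL$.*

*(c) If $r>0$, then*
$$(1-o(1))\frac2{\pi^2}L\log\log L\le N(\varepsilon,0)\le N_{\rm MC}(\varepsilon)\le\frac2{\pi^2}L\log\log L+CL.$$

*Proof.* The lower bounds are (3.3)–(3.5).

For (a), Lemma 2.1 gives $|a_n|\le Ce^{C\sqrt{\lambda_n}}$. So, for each $\eta>0$ and all large $L$, the terms with $\lambda_n>(1+\eta)L/t_0$ contribute less than $e^{-L}$ on $[t_0,\infty)$. Let $\eta\downarrow0$, and replace $t_0$ by $\mu^2t_0/2$.

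For (b), apply Lemma 3.3 with $n=\lceil CL\rceil$.

For (c), also apply Lemma 3.4 with $\Lambda=(L/\log L)^2$. Then $\mathcal N(\Lambda)=O(L)$ and $\log(L^2/\Lambda)=2\log\log L$. Run the chain for $Z'$. In place of absorption, let it jump to one of the exponential states of $Y'$, chosen with the mixture probabilities. The new absorption time has the law of $Z'+Y'$, and the error is at most $Ce^{-L}$. Replacing $L$ by $L+\log C$ completes the proof. ∎

**Remark 3.6.** The construction uses only the factorization $F=g/D$ and the growth of the $\kappa_j$. It therefore applies to the Brownian CUSUM statistic, which is a reflected Brownian motion with drift. There $\mathcal N(\lambda)=O(\sqrt\lambda)$, so the choice $\Lambda=L^2$ gives $O(L)$ states for every headstart. The factor $\log\log L$ in (c) reflects the extra logarithm in the GSR eigenvalue count.

## 4. A STUDY OF TWO STANDARD METHODS

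### 4.1. The truncated series

Let $\mathcal E_n$ be the uniform error on $[0,\infty)$ of the first $n$ terms of (1.1). Evaluating two consecutive truncations at $t=0$ gives $\mathcal E_{n-1}+\mathcal E_n\ge|a_n|$.

If $r>0$, then $|\sin(k_nd)|\ge1/2$ for infinitely many $n$, because $k_n\to\infty$ and the gaps tend to zero. Lemma 2.1 then gives
$$\limsup_{n\to\infty}n\,\mathcal E_n>0.$$
If $r=0$, the same lemma gives
$$\max\{\mathcal E_{n-1},\mathcal E_n\}\ge\exp\Big\{\Big(\frac{\pi^2}2+o(1)\Big)\frac n{\log n}\Big\}.$$
So the series is asymptotically optimal on every fixed half-line $t\ge t_0>0$. On the whole half-line, its error is not $o(1/n)$ with a headstart and is unbounded without one.

### 4.2. Birth–death chains

A nearest-neighbor Markov discretization of the generator, on any grid, is a birth–death chain. Suppose such a chain has $N$ transient states and uniform error at most $e^{-L}$. By Theorem 3.5, $N\ge cL$. We show that much more is needed.

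The passage time from state $1$ to state $j+1$ is a sum of $j$ independent exponentials (Keilson, 1979). By the strong Markov property, the Laplace transform $F_N$ of the absorption time from any fixed state is a ratio of two polynomials. Both have degree at most $N$ and only negative real zeros. Consequently,
$$|\operatorname{Im}\log F_N(s)|\le\pi N\quad(s\notin(-\infty,0]),\qquad\frac{F_N(2s)}{F_N(s)}\ge2^{-N}\quad(s>0).\tag{4.1}$$
Put $f=\log F_N-\log F$, which is analytic in the slit plane, and put $s_0=\kappa_{4N}$.

*The function $f$ is large at scale $s_0$.* The function $g$ is nonincreasing on $(0,\infty)$. Also $(1+s/\kappa)/(1+2s/\kappa)\le2/3$ when $s\ge\kappa$. Hence
$$F(2s_0)/F(s_0)\le(2/3)^{4N}\le4^{-N}.$$
With (4.1), this yields
$$f(2s_0)-f(s_0)\ge N\log2.\tag{4.2}$$

*Its imaginary part is controlled.* Consider the slit disk $|s|<4s_0$, $s\notin(-\infty,0]$. There $|\arg g|\le\pi$, and the first $16N$ factors of $D$ contribute at most $16\pi N$ to its argument. The remaining factors have $|s|/\kappa_j\le1/2$, and by (2.2) they contribute $O(N)$.

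Thus $|\operatorname{Im}f|\le C_0N$ for a constant $C_0\ge1$. It follows that
$$q=\tanh\{f/(2C_0N)\}$$
is analytic and satisfies $|q|\le1$ on the slit disk. By (4.2),
$$\max\{|q(s_0)|,|q(2s_0)|\}\ge c.\tag{4.3}$$

*The function $q$ is small near the origin.* By (2.2), $\log D(\kappa_m)\le Cm$. Also $g(s)\ge\lambda_1/(\lambda_1+s)$ for $s>0$. So we can choose $m=\lfloor c_1L\rfloor\le N$, with a small constant $c_1>0$, such that $F\ge e^{-L/2}$ on $[0,\kappa_m]$.

The assumed error bound implies $|F_N(s)-F(s)|\le e^{-L}$ for $s>0$. Hence $|q|\le e^{-L/3}$ on $(0,\kappa_m]$ for large $L$.

*Comparing the two scales.* The map $z=\sqrt{s/(4s_0)}$ takes the slit disk onto the right half of the unit disk. It takes $(0,\kappa_m]$ to $(0,\sigma]$, where by (2.2)
$$cm/N\le\sigma=\sqrt{\kappa_m/(4\kappa_{4N})}\le1/\sqrt8.$$
Define
$$\zeta(z)=\frac\sigma{z+\sqrt{z^2-\sigma^2}},\qquad U(z)=\operatorname{Re}\{\zeta(z)-\zeta(1/z)\},$$
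with $\sqrt{z^2-\sigma^2}\sim z$ at infinity.

The function $U$ is bounded and harmonic in the half-disk with $(0,\sigma]$ removed. It vanishes on the boundary of the half-disk and is at most $1$ on the removed segment. The maximum principle gives $\log|q|\le-LU/3$.

The points $s_0$ and $2s_0$ correspond to $z=1/2$ and $z=1/\sqrt2$. At both, direct evaluation gives $U\ge\sigma/3$. Now (4.3) forces $L\sigma\le C$, and hence $N\ge cmL\ge cL^2$. We have proved the following.

**Theorem 4.1.** *Fix $\mu\ne0$, $A>0$, $r\in[0,A)$ and $\theta\in\{0,1\}$. There is $c>0$ such that, for all small $\varepsilon$,*
$$N_{\rm BD}(\varepsilon)\ge c\log^2(1/\varepsilon).$$

The nearly geometric accuracy in Theorem 3.5 therefore depends on allowing the chain to jump beyond its neighbors.

## 5. CONCLUSION

In both regimes, truncating the spectral series of the GSR stopping time is asymptotically optimal among exponential formulae when time is bounded away from zero. When all times matter, finite Markov chains do far better. They attain the optimal order without a headstart, and the optimal leading constant with one. Birth–death chains started at a fixed state cannot converge faster than root-exponentially.

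These statements concern high accuracy with the parameters fixed, and we do not claim uniformity in $A$ or $r$. We have not determined the leading constant for $r=0$ on $[0,\infty)$, nor proved an upper bound matching Theorem 4.1.
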